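# The exact range of relaxation parameters for Haugazeau-like averaged alternating reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HAAR method of Bauschke, Combettes, and Luke finds the projection onto the nonempty intersection of two closed convex sets in a Hilbert space. Its strong convergence is known for relaxation parameters $\mu_n\in\,]0,1]$ that are bounded away from zero. We show that positive parameters yield a well-defined, strongly convergent method for all such sets and all starting points if and only if $\mu_n\le 1$ for every $n$ and $\sum_n\mu_n=+\infty$. This admits square-summable parameters such as $\mu_n=1/(n+2)$, for which Haugazeau's method with relaxed projections fails on two halfplanes. The proof rests on a new residual estimate for firmly nonexpansive operators defined on the whole space.

*Keywords:* Best approximation problem; Firmly nonexpansive operator; Haugazeau's method; Relaxation; Strong convergence

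## 1. Introduction

Our standing assumptions are that

$$X \text{ is a real Hilbert space, with inner product } \langle\cdot\mid\cdot\rangle \text{ and norm } \|\cdot\|, \tag{1}$$

and that

$$A,B\subset X \text{ are closed and convex, and } C=A\cap B\neq\varnothing. \tag{2}$$

For a nonempty closed convex set $D$, we write $d_D$ for its distance function, $P_D$ for its projector, and $R_D=2P_D-I$ for its reflector. The *best approximation problem* associated with $x\in X$ is to

$$\text{find } P_Cx, \text{ using only } P_A \text{ and } P_B. \tag{3}$$

This note determines all relaxation sequences for which the *Haugazeau-like Averaged Alternating Reflections* (HAAR) method of Bauschke, Combettes, and Luke [4] solves every instance of (3). To state the method, set

$$T=\tfrac12(R_AR_B+I)=I-P_B+P_AR_B\quad\text{and}\quad K=N_{B-A}(0), \tag{4}$$

where $N$ denotes the normal cone, and put

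$$H(x,y)=\{z\in X\mid\langle z-y\mid x-y\rangle\le0\}. \tag{5}$$

Let $Q(x,y,z)$ be the projection of $x$ onto $H(x,y)\cap H(y,z)$. It is undefined if this set is empty, and otherwise it is given by an explicit formula of Haugazeau [10] (see [4, Definition 3.1]). HAAR is the recursion

$$y_0=x,\qquad(\forall n\in\mathbb N)\quad y_{n+1}=Q\big(x,y_n,(1-\mu_n)y_n+\mu_nTy_n\big). \tag{6}$$

**Fact 1.1.**

(i) *$T$ is firmly nonexpansive, $\operatorname{Fix}T=C+K$, and $P_BP_{C+K}=P_C$.*

(ii) *Suppose that $(\mu_n)_{n\in\mathbb N}$ lies in $]0,1]$ and that $\inf_n\mu_n>0$. Then $y_n\to P_{C+K}x$ and $P_By_n\to P_Cx$ strongly.*

**Proof.** See [3, Corollary 3.9] and [4, Corollary 2.9, Theorem 3.3 and its proof]. □

Without the operator $Q$, recursion (6) is the relaxed averaged alternating reflections method. For parameters in $]0,1]$, that method converges weakly as soon as $\sum_n\mu_n=+\infty$ [2, Section 5.2], but it need not converge strongly [7]. It is natural to ask whether strong convergence requires a more restrictive choice of parameters.

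Fact 1.1(ii) comes from the weak-to-strong principle of [1]. The same outer approximation argument underlies the hybrid method of [13] and later developments such as [9,12]. It uses the fact that both halfspaces contain the target set, and it gives

$$\sum_{n\in\mathbb N}\mu_n^2\|y_n-Ty_n\|^2\le d_C^2(x). \tag{7}$$

Convergence under the condition $\sum_n\mu_n^2=+\infty$ follows readily from (7). Example 3.3 shows that this is the limit of that argument. We are not aware of an earlier convergence theorem for (6) that allows square-summable parameters.

We prove that the square on $\mu_n$ can be removed: for all parameters in $]0,1]$,

$$\sum_{n\in\mathbb N}\mu_n\|y_n-Ty_n\|^2\le3\,d_C^2(x). \tag{8}$$

The estimate behind (8) is derived in Section 2. There we apply firm nonexpansiveness to all pairs of earlier iterates, with weights built from the Lagrange multipliers of the projections $Q$. Averaging monotonicity inequalities is a familiar device in ergodic theorems [6] and in the transportation formula of [8]. What is new here is its use to construct a Lyapunov function for (6). In Section 3 we deduce the characterization of the admissible parameters (Theorem 3.2), together with a rate of convergence under a linear error bound.

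## 2. Geometry of the iterates

Only one property of $T$ is needed in this section.

**Definition 2.1.** An operator $S\colon X\to X$ is *firmly nonexpansive* if

$$(\forall y\in X)(\forall z\in X)\quad\langle Sy-Sz\mid(Sy-y)-(Sz-z)\rangle\le0. \tag{9}$$

**Fact 2.2.** *Suppose that $S\colon X\to X$ is firmly nonexpansive. Then $S$ is nonexpansive and $\operatorname{Fix}S$ is closed and convex. If $z_j\rightharpoonup z$ and $z_j-Sz_j\to0$, then $z\in\operatorname{Fix}S$.*

**Proof.** See [2, Chapter 4]. □

For the rest of this section, $S\colon X\to X$ is firmly nonexpansive and $(\mu_n)_{n\in\mathbb N}$ lies in $]0,1]$. The points $y_n$ are generated by (6) with $S$ in place of $T$, for as long as they are defined. Replacing $S$ by $z\mapsto S(z+x)-x$, we may assume that $x=0$. Set

$$u_n=Sy_n-y_n,\qquad w_n=\mu_n\|u_n\|^2,\qquad\rho_n=\|y_n\|. \tag{10}$$

Then $y_{n+1}$ is the point of least norm in

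$$\Omega_n=\{z\in X\mid\langle z-y_n\mid y_n\rangle\ge0\ \text{ and }\ \langle z-y_n\mid u_n\rangle\ge w_n\}. \tag{11}$$

With $\Delta_n=y_{n+1}-y_n$, we thus have

$$\langle\Delta_n\mid y_n\rangle\ge0\quad\text{and}\quad\rho_{n+1}^2-\rho_n^2=\|\Delta_n\|^2+2\langle\Delta_n\mid y_n\rangle. \tag{12}$$

In particular, $(\rho_n)$ is nondecreasing. If $u_n=0$, the iterates are constant from index $n$ on.

In the next result, everything except (14) is part of the standard analysis [1].

**Proposition 2.3.** *Suppose that $\operatorname{Fix}S\ne\varnothing$, and set $p=P_{\operatorname{Fix}S}0$ and $d=\|p\|$. Then all iterates are defined and, for every $n\in\mathbb N$,*

$$\|u_n\|^2\le\|y_n-p\|^2\le d^2-\rho_n^2 \tag{13}$$

*and*

$$d-\rho_{n+1}\ge(1-\mu_n)(d-\rho_n). \tag{14}$$

**Proof.** Whenever $y_n$ is defined, (9) applied to $y_n$ and $p$ gives

$$\langle p-y_n\mid u_n\rangle\ge\|u_n\|^2. \tag{15}$$

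Assume that $\langle p-y_n\mid y_n\rangle\ge0$, which is true for $n=0$. Then $p\in\Omega_n$. Hence $y_{n+1}$ is defined, and the characterization of projections gives $\langle p-y_{n+1}\mid y_{n+1}\rangle\ge0$. By induction, this inequality holds for all indices.

The first inequality in (13) follows from (15) and Cauchy–Schwarz. The second follows by expanding $d^2=\|(p-y_n)+y_n\|^2$. Finally, $y_n+\mu_n(p-y_n)\in\Omega_n$ by (15). Therefore $\rho_{n+1}\le(1-\mu_n)\rho_n+\mu_nd$, which is (14). □

The remaining results of this section do not require a fixed point.

**Proposition 2.4.** *Suppose that $y_{n+1}$ is defined and that $u_n\ne0$. Then there exist $\theta_n\ge0$ and $\alpha_n\ge\mu_n$, with $\theta_0=0$, such that*

$$y_{n+1}=\theta_ny_n+\alpha_nu_n,\qquad\theta_n\langle\Delta_n\mid y_n\rangle=0,\qquad\langle\Delta_n\mid u_n\rangle=w_n. \tag{16}$$

*Moreover,*

$$0<\alpha_nw_n\le\rho_{n+1}^2-\rho_n^2. \tag{17}$$

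*If $\theta_n>0$, then $\Delta_n\perp y_n$ and $\|\Delta_n\|^2=\alpha_nw_n$.*

**Proof.** The set $\Omega_n$ is nonempty and defined by two affine inequalities. The Karush–Kuhn–Tucker conditions therefore provide $\theta_n,\alpha_n\ge0$ such that

$$y_{n+1}=\theta_ny_n+\alpha_nu_n,\qquad\theta_n\langle\Delta_n\mid y_n\rangle=0,\qquad\alpha_n\big(\langle\Delta_n\mid u_n\rangle-w_n\big)=0.$$

Since $y_0=0$, we can take $\theta_0=0$. It follows that

$$\alpha_nw_n=\langle\Delta_n\mid y_{n+1}\rangle=\|\Delta_n\|^2+\langle\Delta_n\mid y_n\rangle. \tag{18}$$

On the other hand, $\langle\Delta_n\mid u_n\rangle\ge w_n$ implies that $\|\Delta_n\|^2\ge\mu_nw_n>0$. Thus $\alpha_n\ge\mu_n>0$, which completes the proof of (16). The other assertions follow from (12), (16), and (18). □

Now fix $N\ge1$ and suppose that

$$y_0,\dots,y_N\text{ are defined and }u_0,\dots,u_{N-1}\text{ are nonzero}. \tag{19}$$

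For $0\le k<n\le N$, set $c_{n,k}=\alpha_k\prod_{j=k+1}^{n-1}\theta_j\ge0$. Define

$$\gamma_n=\sum_{k<n}c_{n,k}\quad\text{and}\quad L_n=\sum_{k<n}c_{n,k}\big(\|u_k\|^2-w_k\big).$$

Then $L_n\ge0$, because $\mu_k\le1$, and

$$\gamma_{n+1}=\theta_n\gamma_n+\alpha_n>0,\qquad L_{n+1}=\theta_nL_n+\alpha_n\big(\|u_n\|^2-w_n\big). \tag{20}$$

Our Lyapunov function is

$$E_0=0,\qquad E_n=\frac{\rho_n^2}{\gamma_n}-L_n\quad(1\le n\le N). \tag{21}$$

**Proposition 2.5.** *Suppose that (19) holds and that $1\le n\le N$. Then $0\le E_n\le\rho_n^2/\gamma_n$.*

**Proof.** The upper bound holds because $L_n\ge0$. By (16), for $k<N$,

$$\rho_{k+1}^2=\theta_k\langle y_{k+1}\mid y_k\rangle+\alpha_k\langle y_{k+1}\mid u_k\rangle=\theta_k\rho_k^2+\alpha_k\big(\langle y_k\mid u_k\rangle+w_k\big).$$

Induction on this identity and on the first identity in (16) yields

$$y_n=\sum_{k<n}c_{n,k}u_k\quad\text{and}\quad\rho_n^2=\sum_{k<n}c_{n,k}\big(\langle y_k\mid u_k\rangle+w_k\big). \tag{22}$$

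By (9), $\langle Sy_j-Sy_k\mid u_j-u_k\rangle\le0$. Multiplying by $c_{n,j}c_{n,k}$ and summing over $j,k<n$, we obtain

$$\gamma_n\sum_{k<n}c_{n,k}\langle Sy_k\mid u_k\rangle\le\Big\langle\sum_{k<n}c_{n,k}Sy_k\ \Big|\ \sum_{k<n}c_{n,k}u_k\Big\rangle.$$

Substitute $Sy_k=y_k+u_k$ and use (22). Since $\|y_k\|\le\rho_n$ for $k<n$, this gives

$$\gamma_n(\rho_n^2+L_n)\le\sum_{k<n}c_{n,k}\langle y_k\mid y_n\rangle+\rho_n^2\le\gamma_n\rho_n^2+\rho_n^2.$$

Hence $\gamma_nL_n\le\rho_n^2$, that is, $E_n\ge0$. □

**Theorem 2.6.** *Suppose that (19) holds and that $M\ge\max_{k<N}\|u_k\|$. Then, for every $n<N$,*

$$w_n+E_{n+1}+\frac{\mu_nE_nE_{n+1}}{2\rho_{n+1}^2}\le E_n+(\rho_{n+1}^2-\rho_n^2)+2M(\rho_{n+1}-\rho_n). \tag{23}$$

**Proof.** Set $\kappa=\theta_n\gamma_n/\gamma_{n+1}\in[0,1[$, so that $1-\kappa=\alpha_n/\gamma_{n+1}$. We first show that

$$E_{n+1}\le\sqrt\kappa\,E_n+\alpha_nw_n-\kappa w_n. \tag{24}$$

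If $\theta_n=0$, then $\kappa=0$, $y_{n+1}=\alpha_nu_n$, and $\gamma_{n+1}=\alpha_n$. Thus $E_{n+1}=\alpha_nw_n$, and (24) holds.

Suppose that $\theta_n>0$. Then $n\ge1$, $\gamma_n>0$, and $0<\kappa<1$. We have the convex combination

$$\frac{y_{n+1}}{\gamma_{n+1}}=\kappa\,\frac{y_n}{\gamma_n}+(1-\kappa)u_n.$$

Taking squared norms and multiplying by $\gamma_{n+1}$ gives

$$\frac{\rho_{n+1}^2}{\gamma_{n+1}}=\theta_n\frac{\rho_n^2}{\gamma_n}+\alpha_n\|u_n\|^2-\kappa\alpha_n\Big\|u_n-\frac{y_n}{\gamma_n}\Big\|^2.$$

In view of (20),

$$E_{n+1}=\theta_nE_n+\alpha_nw_n-\kappa\alpha_n\Big\|u_n-\frac{y_n}{\gamma_n}\Big\|^2. \tag{25}$$

Set $s=\gamma_{n+1}/\gamma_n$. Then $\theta_n=\kappa s$ and $\alpha_n=(1-\kappa)s\gamma_n$, and (16) yields

$$\alpha_n\Big(u_n-\frac{y_n}{\gamma_n}\Big)=\Delta_n+(1-s)y_n.$$

By Proposition 2.4, the two terms on the right are orthogonal and $\|\Delta_n\|^2=\alpha_nw_n$. Using the upper bound in Proposition 2.5, we get

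$$\alpha_n\Big\|u_n-\frac{y_n}{\gamma_n}\Big\|^2=w_n+\frac{(1-s)^2}{(1-\kappa)s}\,\frac{\rho_n^2}{\gamma_n}\ge w_n+\frac{(1-s)^2}{(1-\kappa)s}\,E_n.$$

After this is inserted in (25), the coefficient of $E_n$ is

$$\kappa s-\frac{\kappa(1-s)^2}{(1-\kappa)s}=\frac{\kappa}{1-\kappa}\Big(2-\kappa s-\frac1s\Big)\le\frac{2\kappa(1-\sqrt\kappa)}{1-\kappa}=\frac{2\kappa}{1+\sqrt\kappa}\le\sqrt\kappa.$$

Since $E_n\ge0$, this proves (24).

Next, (22) gives $0<\rho_{n+1}\le M\gamma_{n+1}$. Together with (17), this implies that

$$(1-\kappa)w_n=\frac{\alpha_nw_n}{\gamma_{n+1}}\le M\,\frac{\rho_{n+1}^2-\rho_n^2}{\rho_{n+1}}\le2M(\rho_{n+1}-\rho_n). \tag{26}$$

Also, $\alpha_n\ge\mu_n$ and Proposition 2.5 yield

$$\sqrt\kappa\le1-\frac{1-\kappa}2=1-\frac{\alpha_n}{2\gamma_{n+1}}\le1-\frac{\mu_nE_{n+1}}{2\rho_{n+1}^2}. \tag{27}$$

Add $w_n$ to both sides of (24), and apply (17), (26), and (27) to obtain (23). □

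**Corollary 2.7.** *Suppose that $N\ge1$ and that $y_0,\dots,y_N$ are defined. Then*

$$\sum_{n<N}\mu_n\|u_n\|^2\le\rho_N^2+2\rho_N\max_{n<N}\|u_n\|. \tag{28}$$

**Proof.** If (19) holds, sum (23) and use $E_0=\rho_0=0$ and Proposition 2.5. Otherwise, let $m<N$ be the first index with $u_m=0$. The iterates are constant from index $m$ on. Hence (28) is trivial if $m=0$, and it follows from the case $N=m$ if $m\ge1$. □

## 3. Main result

From now on, $\sigma_n=\sum_{k<n}\mu_k$. We first treat a general operator.

**Theorem 3.1.** *Suppose that $S\colon X\to X$ is firmly nonexpansive with $\operatorname{Fix}S\ne\varnothing$, that $x\in X$, and that $(\mu_n)_{n\in\mathbb N}$ lies in $]0,1]$. Set $p=P_{\operatorname{Fix}S}x$ and $d=\|x-p\|$. Then (6), with $S$ in place of $T$, defines a sequence $(y_n)_{n\in\mathbb N}$ with the following properties.*

(i) $\sum_{n\in\mathbb N}\mu_n\|y_n-Sy_n\|^2\le3d^2$.

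(ii) *$(y_n)_{n\in\mathbb N}$ converges strongly to $p$ if and only if $\sum_n\mu_n=+\infty$ or $y_n=p$ for some $n$.*

(iii) *Suppose furthermore that, for some $\eta\ge1$,*

$$d_{\operatorname{Fix}S}(y)\le\eta\|y-Sy\|\quad\text{whenever }\|y-x\|\le d. \tag{29}$$

*Then $\|y_n-p\|\le8\eta d/\sqrt{\sigma_n}$ for every $n\ge1$.*

**Proof.** We take $x=0$ and use the notation of Section 2. The sequence is well defined by Proposition 2.3.

(i) By (13), $\rho_n\le d$ and $\|u_n\|\le d$. Now apply Corollary 2.7.

(ii) If $y_n=p$, the sequence is constant from index $n$ on. Suppose that $\sum_n\mu_n=+\infty$. Then (i) gives $\liminf_n\|u_n\|=0$. As $(y_n)$ is bounded, there is a subsequence with $u_{n_j}\to0$ and $y_{n_j}\rightharpoonup z$ for some $z\in X$. By Fact 2.2, $z\in\operatorname{Fix}S$. Hence

$$d\le\|z\|\le\lim_n\rho_n\le d,$$

and (13) shows that $y_n\to p$.

Conversely, suppose that $\sum_n\mu_n<+\infty$ and that $y_n\ne p$ for every $n$. Choose $m$ with $\sum_{k\ge m}\mu_k\le\frac12$. By (13), $\rho_m<d$. By (14), for every $n\ge m$,

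$$\|y_n-p\|\ge d-\rho_n\ge(d-\rho_m)\prod_{k=m}^{n-1}(1-\mu_k)\ge\tfrac12(d-\rho_m)>0.$$

(iii) Fix $N\ge1$. We may assume that $y_N\ne p$. Then $d>0$. Moreover, (19) holds, since an iterate in $\operatorname{Fix}S$ has norm at most $d$ and therefore equals $p$. For $n\le N$, set

$$G_n=(d-\rho_n)(3d+\rho_n)=3d^2-2d\rho_n-\rho_n^2\quad\text{and}\quad\Lambda_n=E_n+G_n.$$

The numbers $G_n$ are positive and nonincreasing, and $\Lambda_0=3d^2$. Let $n<N$. Theorem 2.6 with $M=d$ gives

$$\Lambda_{n+1}\le\Lambda_n-\mu_n\Big(\|u_n\|^2+\frac{E_nE_{n+1}}{2d^2}\Big). \tag{30}$$

In particular, $E_{n+1}\le E_n+G_n$. Multiplying by $E_{n+1}$ and using $2G_nE_{n+1}\le G_n^2+E_{n+1}^2$, we find that $E_{n+1}^2\le2E_nE_{n+1}+G_n^2$. Therefore

$$\Lambda_{n+1}^2\le2E_{n+1}^2+2G_n^2\le4\big(E_nE_{n+1}+G_n^2\big).$$

Since $d-\rho_n\le d_{\operatorname{Fix}S}(y_n)$, condition (29) gives $G_n\le4\eta d\|u_n\|$. With $c=1/(64\eta^2d^2)$, inequality (30) thus implies that

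$$\Lambda_{n+1}\le\Lambda_n-c\mu_n\Lambda_{n+1}^2.$$

If $\Lambda_{n+1}\ge\Lambda_n/2$, it follows that $1/\Lambda_{n+1}-1/\Lambda_n\ge c\mu_n/2$. If not, the same bound holds because

$$1/\Lambda_{n+1}-1/\Lambda_n\ge1/\Lambda_n\ge1/(3d^2).$$

Summation gives $\Lambda_N\le2/(c\sigma_N)$. Finally,

$$\|y_N-p\|^2\le d^2-\rho_N^2\le\tfrac12G_N\le\tfrac12\Lambda_N\le\frac{64\eta^2d^2}{\sigma_N}.\qquad\square$$

We can now describe the admissible parameters completely.

**Theorem 3.2** (*HAAR*). *Suppose that $(\mu_n)_{n\in\mathbb N}$ lies in $]0,+\infty[$. Then the following are equivalent.*

(a) *$\mu_n\le1$ for every $n\in\mathbb N$, and $\sum_n\mu_n=+\infty$.*

(b) *For all $X$, $A$, $B$ satisfying (1) and (2) and for every $x\in X$, the sequence (6) is well defined, $y_n\to P_{C+K}x$ strongly, and $P_By_n\to P_Cx$ strongly.*

(c) *For $X=\mathbb R$, $A=\{0\}$, $B=[-1,1]$, and every $x\in\mathbb R$, the sequence (6) is well defined and $P_By_n\to P_Cx$.*

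*If these conditions hold, then in the setting of* (b),

$$\sum_{n\in\mathbb N}\mu_n\,d_A^2(P_By_n)\le\sum_{n\in\mathbb N}\mu_n\|y_n-Ty_n\|^2\le3\,d_C^2(x). \tag{31}$$

*If, in addition, $S=T$ satisfies (29) with some $\eta\ge1$, then*

$$(\forall n\ge1)\quad\|P_By_n-P_Cx\|\le\frac{8\eta\,d_C(x)}{\sqrt{\sigma_n}}. \tag{32}$$

**Proof.** (a)⇒(b): By Fact 1.1(i), Theorem 3.1 applies to $S=T$, with $p=P_{C+K}x$ and $P_Bp=P_Cx$. Thus $y_n\to p$ and

$$\|P_By_n-P_Cx\|\le\|y_n-p\|\to0.$$

Since $0\in K$, we have $d\le d_C(x)$. By (4), $d_A(P_By_n)\le\|P_By_n-P_AR_By_n\|=\|y_n-Ty_n\|$. Hence (31) and (32) follow from Theorem 3.1(i) and (iii).

(b)⇒(c): This is a special case.

(c)⇒(a): Here $P_Cx=0$ and $T=I-P_B$. If $1\le y_n\le x$, then $Ty_n=y_n-1$ and the two halfspaces in (6) intersect in $]-\infty,y_n-\mu_n]$. Consequently, $y_{n+1}=y_n-\mu_n$.

Suppose that $\sum_n\mu_n<+\infty$, and take $x=1+\sum_n\mu_n$. Then $y_n=x-\sigma_n>1$ and $P_By_n=1$ for every $n$, contrary to (c).

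Suppose that $\mu_m>1$ for some $m$, and take $x=1+\sigma_m$. Then $y_m=1$ and $y_{m+1}=1-\mu_m<0$, so $Ty_{m+1}>y_{m+1}$. The next two halfspaces are $]-\infty,y_{m+1}]$ and $[z,+\infty[$ for some $z>y_{m+1}$. They are disjoint, so $y_{m+2}$ is undefined, again contrary to (c). □

The implication (a)⇒(b) is false for Haugazeau's original method [10] with relaxed projections.

**Example 3.3.** Let $X=\mathbb R^2$, $A=\{(\xi_1,\xi_2)\mid\xi_1\ge1\}$, $B=\{(\xi_1,\xi_2)\mid\xi_2\ge1\}$, and $x=0$. Then $p=P_Cx=(1,1)$ and $d=\|p\|=\sqrt2$. Suppose that $(\mu_n)_{n\in\mathbb N}$ lies in $]0,1[$ and that $\sum_n\mu_n^2<+\infty$. Choose $S_n\in\{P_A,P_B\}$ in any order, and set

$$y_0=0,\qquad y_{n+1}=Q\big(0,y_n,(1-\mu_n)y_n+\mu_nS_ny_n\big).$$

Then $(y_n)_{n\in\mathbb N}$ does not converge to $p$.

**Proof.** Use (10) and (11) with $u_n=S_ny_n-y_n$. Inequality (15) holds because $p\in\operatorname{Fix}S_n$, and the proof of Proposition 2.3 needs no other property of the operator. Thus the sequence is well defined and satisfies (13) and (14). As every $\mu_n<1$, we have $\rho_n<d$ for all $n$.

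Assume that $y_n\to p$. Let $t_n$ be the component of $u_n$ orthogonal to $y_n$. Since $u_n$ is parallel to a coordinate axis, $\|t_n\|\ge\|u_n\|/2$ for all large $n$. For such $n$, if $u_n\neq0$, then $y_n+w_nt_n/\|t_n\|^2\in\Omega_n$, and therefore

$$\rho_{n+1}^2\le\rho_n^2+4\mu_n^2\|u_n\|^2.$$

This also holds if $u_n=0$. By (13),

$$d^2-\rho_{n+1}^2\ge(1-4\mu_n^2)(d^2-\rho_n^2)$$

for all large $n$. Since $\sum_n\mu_n^2<+\infty$, it follows that $\lim_n\rho_n<d$, a contradiction. □

**Remark 3.4.** We close with some consequences and limitations.

(i) For $\mu_n=1/(n+2)$, HAAR solves every instance of (3), whereas the method of Example 3.3 fails on two halfplanes. In that example one may always project onto the more distant set, choosing $A$ in a tie. This defines a single operator $S$ with $\operatorname{Fix}S=C$. It has the closedness property in the last sentence of Fact 2.2, and it satisfies (9) whenever $z\in\operatorname{Fix}S$. So in Theorem 3.1(ii) it is not enough to assume (9) only when one of the two points is fixed.

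(ii) Under (a), estimate (31) gives
$$\min_{k<n}d_A(P_By_k)\le\sqrt{3/\sigma_n}\;d_C(x)\qquad(n\ge1)$$
without any regularity assumption. The error bound (29) holds for $T$, for instance, when $X$ is finite-dimensional and the relative interiors of $A$ and $B$ meet [5]. For Haugazeau's unrelaxed method, Pang [14, Theorem 4.8] obtained the rate $O(1/\sqrt n)$ under a linear error bound; (32) is its counterpart for HAAR with arbitrary admissible parameters. We do not claim that these rates, or the constants $3$ and $8$, are optimal. Other algorithms, such as Halpern's iteration, have residuals of order $1/n$ [11].

(iii) Suppose that $R\colon X\to X$ is nonexpansive and has a fixed point. Theorem 3.1 with $S=\frac12(I+R)$ and $\mu_n=2\lambda_n$ shows that the condition $\inf_n\lambda_n>0$ in [4, Fact 3.2] can be replaced by $\sum_n\lambda_n=+\infty$. Equivalently, the hybrid method of Nakajo and Takahashi [13], built on the points $a_ny_n+(1-a_n)Ry_n$ with $a_n\in[0,1[$, converges strongly to $P_{\operatorname{Fix}R}x$ whenever $\sum_n(1-a_n)=+\infty$. Their version for maps on a proper convex subset of $X$ is not covered.

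(iv) Suppose that (a) holds but that $A$ and $B$ are nonempty, closed, convex, and disjoint. Then either (6) becomes undefined after finitely many steps, or $\|y_n-x\|\to+\infty$. Otherwise the nondecreasing sequence $(\|y_n-x\|)$ would be bounded, and so would $(y_n-Ty_n)$. Corollary 2.7 would then give $\liminf_n\|y_n-Ty_n\|=0$, and Fact 2.2 would produce $z\in\operatorname{Fix}T$. But then $P_Bz=P_AR_Bz\in A\cap B$.

(v) The product space construction in [4, Remark 3.4(iii)] reduces the projection onto a nonempty intersection of finitely many closed convex sets to (3). By Theorem 3.2, the resulting parallel method converges strongly for every relaxation sequence satisfying (a).
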